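\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kb}{\bar K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Bayes-Optimal Reinforcement Learning in the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute, to leading order, the largest expected reward that any learning algorithm can collect in a Markov decision process with a large number $N$ of states, over a known number $K$ of episodes that is at least of order $N$. We assume bounded rewards, a prior that is independent across states, and initial and prior mean transition probabilities that are $O(1/N)$. For a fixed discount and action set, the error per episode vanishes with the probability $\delta$ that two draws from the same transition row coincide, however slowly $\delta$ tends to zero. The answer is a max--min of a sum of $N$ single-state bandit values. It is attained asymptotically by solving one bandit problem at each state, with a fixed price paid for the next state. The prices obey a Bellman equation in which a state is worth the marginal value of extra visits to its bandit. For $K$ proportional to $N$ this gives the minimal Bayesian regret up to $o(N)$. For Dirichlet transitions independent of the rewards, it reduces near-optimal exploration, at any fixed accuracy, to polynomially many bandit problems. In that case $\delta\to0$ means that the total concentration of each row diverges, and we show that the formula can fail when it stays bounded.
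\end{abstract}

\section{Introduction}

An agent that is given a prior over Markov decision processes (MDPs) and a budget of episodes has a best way to explore. It is the solution of a dynamic program whose state is the whole posterior \cite{duff}. With a single state this is the Bayesian multi-armed bandit, which is well understood \cite{gittins}. With $N$ states the posterior is a list of $N$ bandit posteriors, and the dynamic program is exponentially large in $N$.

An old hope is that each state can be treated as a bandit of its own \cite{duffbarto,meuleau}. Stamatescu \cite{dmfp} gave a reason to expect this in large systems. Using a field-theoretic calculation and a conjectured large deviations principle, he argued that under a flat Dirichlet prior the Q-values become independent as $N\to\infty$. He called the equations for their means dynamic mean field programming (DMFP), and suggested that the learner initially faces $N$ separate bandits. That theory describes the Q-values under a fixed belief. It does not say how much a learner can earn while its belief changes, or how it should act when its actions decide where it will get to learn.

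We answer these two questions. Suppose that rewards lie in $[0,1]$, that the prior is independent across states, and that the initial law $\mu$ and the prior mean transition probabilities are at most $\kappa/N$. Let $A$ be the number of actions, $H$ the effective horizon, and $\delta$ the largest prior probability that two draws from one transition row coincide. Let $B_s(\lambda_s;h)$ be the Bayes value of the bandit at state $s$ when it is visited a Poisson number of times with mean $\lambda_s$, and is paid a price $h_u$ whenever it sends the agent on to state $u$. Theorem \ref{thm:main} shows that the Bayes-optimal reward over $K$ episodes equals
\begin{equation}\label{eq:Phi}
\Phi_K=\sup_{\lambda\in[0,\infty)^{N}}\ \min_{h\in[0,H]^{N}}\Gamma(\lambda,h),
\qquad
\Gamma(\lambda,h)=K\ip{\mu}{h}+\sum_s\big[B_s(\lambda_s;h)-\lambda_sh_s\big],
\end{equation}
up to an error of at most
\begin{equation}\label{eq:Delta}
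\Delta=C\,(HA\kappa)^C\,\delta^{1/7}\,(K+N),
\end{equation}
where $C$ is an absolute constant. The states may all have different priors, and no conjugacy is needed. Both rewards and transitions may be unknown. The transition rows may be sparse, provided their effective support grows at some rate, and the horizon may grow as a small power of $1/\delta$.

Near-optimal agents are local: the action at $s$ depends only on the observations made at $s$ and on a scalar clock kept for $s$. The prices are fixed before learning starts, and at every state with $\lambda_s>0$ they solve
\[
h_s=\partial_\lambda B_s(\lambda_s;h)
\]
(Theorem \ref{thm:eq}). We deduce a formula for the minimal Bayesian regret, together with a proof of the DMFP equation under our assumptions (Corollary \ref{cor:regret}). For Dirichlet transitions independent of the rewards we obtain an approximation scheme that solves only single bandits (Theorem \ref{thm:alg}). The condition $\delta\to0$ cannot be dropped (Proposition \ref{prop:sharp}).

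The main difficulty is the upper bound. A general agent may use all of its data in every decision, so the states need not be even approximately independent, and the numbers of visits need not concentrate. The outer problem in \eqref{eq:Phi} is also not concave, so one cannot average over the agent's behaviour as in a linear programming relaxation. We instead prove a decoupling inequality that holds for every agent. We then show that the vector of clocks is close to one of $e^{o(N)}$ candidates, each determined by a small fraction of the states.

\subsection{Outline}
Section \ref{sec:model} gives the model and reviews related work. Section \ref{sec:analogy} describes an MDP as a network of bandits, and Section \ref{sec:tools} collects the probabilistic tools. The formula is proved in Section \ref{sec:theory}. Section \ref{sec:dmfp} derives the mean field equations, the algorithm and two examples. Section \ref{sec:discussion} discusses the limits of the theory.

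\section{Bayesian reinforcement learning}\label{sec:model}

The MDP has a state space $\Sc$ of size $N$, a set of $A$ actions and a discount $\beta\in[0,1)$. Put $H=1/(1-\beta)$. Each state has an unknown parameter $\theta_s$ in a standard Borel space. For each action $a$, this parameter fixes the joint law of the reward $r$ and the next state $s'$. We write $\rho_{sa}$ for the mean reward and $P_{sa}\in\mathbb R^{\Sc}$ for the law of $s'$.

The parameters are drawn once from a known prior, and the agent plays $K$ episodes. Each starts from an independent draw of a known law $\mu$. After every step an independent coin ends the episode with probability $1-\beta$, and the agent then sees the symbol $\dagger$ in place of $s'$. The expected reward of a policy in one episode is therefore its usual discounted value. An agent may use all past observations and may randomise. Its value $\Val$ is its expected total reward, averaged over the prior, and $\OPT_K$ is the supremum of $\Val$ over agents.

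\medskip
\noindent{\bf Assumption 1.} (Independent states.) The parameters $\theta_s$ are independent. Any dependence within a state is allowed.

\smallskip
\noindent{\bf Assumption 2.} (Flat on average.) For all $s,a,u$ we have $\mu(u)\le\kappa/N$ and $\E P_{sa}(u)\le\kappa/N$.

\smallskip
\noindent{\bf Assumption 3.} (Bounded rewards.) Rewards lie in $[0,1]$.
\medskip

These assumptions are in force throughout. The small parameter is the collision probability
\[
\delta=\max_{s,a}\E\|P_{sa}\|_2^2\in[1/N,1].
\]
A Dirichlet row with mean $\bar P$ and parameters summing to $\alpha$ has
\begin{equation}\label{eq:dir}
\frac1{1+\alpha}\le\E\|P\|_2^2=\frac{1+\alpha\|\bar P\|_2^2}{1+\alpha}\le\frac1{1+\alpha}+\frac\kappa N .
\end{equation}
Assumption 2 is the flatness condition of \cite{dmfp}, without the Dirichlet form. It does not make planning unnecessary. For example, different actions may lead to different large regions, and the agent may have to learn which action leads where.

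\subsection{Related work in reinforcement learning and control}

Duff and Barto \cite{duffbarto} and Meuleau and Bourgine \cite{meuleau} proposed exploration heuristics built from local bandit problems. Together with \cite{dmfp}, these are the closest antecedents of our question. Tree search \cite{guez} approaches the Bayes-optimal policy at a cost that can be exponential in the planning horizon. Kolter and Ng \cite{kolterng} act near-optimally for a fixed planning horizon outside a set of exceptional steps. Their bound on the number of such steps is at least $NA$, so it does not address the optimal total reward for $K$ of order $N$.

Regret analyses give rates for worst-case priors or MDPs \cite{osband,zhangchen}. Goo and Hong \cite{goohong} recently showed that posterior sampling attains the minimax leading order, up to logarithms, under any prior. Such results do not identify the best performance under a given prior. Exact regret curves in a proportional limit are studied for high-dimensional Gaussian bandits in \cite{singhvi}. We know of no earlier result of this kind for MDPs.

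Decomposition by prices goes back at least to Whittle's relaxation of restless bandits \cite{whittle}. Relaxations of this type are asymptotically tight for heterogeneous weakly coupled MDPs \cite{zhanghongwang}, where the coupling consists of a few linear budget constraints. Mean field control has been justified for exchangeable populations \cite{gast} and for non-exchangeable ones \cite{mekkaoui}. Jackson and Lacker \cite{jacksonlacker} bound the loss of distributed control for heterogeneous diffusions coupled through a convex cost. In our problem one agent moves among the components, and the coupling acts through their arrival rates. That coupling is itself unknown, and the resulting optimisation is not convex.

Our upper bound adapts the principle that a field of low complexity forces mean field behaviour \cite{chatterjeedembo,basak}. Other borrowed ideas are credited where they are used.

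\section{An analogy between reinforcement learning and networks of bandits}\label{sec:analogy}

We picture the states as the stations of a queueing network and the episodes as customers. A station learns from each customer it serves, and its actions determine where the customer goes next.

\subsection{The bandit at a single state}

In the \emph{isolated bandit} at $s$, the parameter $\theta_s$ is drawn from its prior, and visitors arrive at the points of an independent Poisson process of rate one on $[0,\infty)$. A visitor pulls an arm $a$ and sees $(r,s')$, with $s'\in\Sc\cup\{\dagger\}$, just as in the MDP. It pulls again if $s'=s$, and otherwise leaves. Pulls take no time. A \emph{rule} $\sigma_s$ chooses arms from the \emph{record} so far. The record consists of a private random seed, the arrival times, and the past arms and outcomes. We write $\E^{\sigma_s}$ for expectation in the isolated bandit.

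Consider the visitors that arrive in $[0,t]$. Let $R_s(t,\sigma_s)$ be their expected total reward. Let $y_s(t,\sigma_s)\in\mathbb R^\Sc$ list the expected numbers that leave for each other state. We define
\[
B_s(t;h)=\sup_{\sigma_s}\big[R_s(t,\sigma_s)+\ip{y_s(t,\sigma_s)}{h}\big].
\]

Given $\theta_s$ and the past, the number of pulls in a visit is dominated by a geometric variable of mean $H$. The visitor leaves for another state with probability at most $\beta$. By Wald's identity, the expected number of pulls is $H$ times the probability of leaving for $\dagger$. So over any interval of length $l$, the increments $dR_s$ and $dy_s$ are nonnegative and satisfy
\begin{equation}\label{eq:incr}
\|dy_s\|_1\le\beta l,\qquad dR_s+H\|dy_s\|_1\le Hl .
\end{equation}
In particular $0\le B_s(t;h)\le Ht$ for $h\in[0,H]^\Sc$.

For a family of rules $\sigma=(\sigma_s)$, the traffic equation is
\begin{equation}\label{eq:traffic}
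\lambda=K\mu+\sum_s y_s(\lambda_s,\sigma_s).
\end{equation}
By \eqref{eq:incr} its right side is a $\beta$-contraction in $\ell^1$. It has a unique nonnegative solution $\lambda(\sigma)$, and $\|\lambda(\sigma)\|_1\le HK$. The reward predicted for $\sigma$ is
\[
J(\sigma)=\sum_sR_s(\lambda_s(\sigma),\sigma_s).
\]

\subsection{Local clocks}

A random time change, in the manner of Kurtz \cite{kurtz}, places these bandits inside the MDP. A \emph{move} is either a step or the start of an episode. Let $q_{sa}$ be the vector $\beta P_{sa}$ with its $s$-th entry set to zero. If move $i$ is a step from $s$ with action $a$, let $p_i$ be the current posterior mean of $q_{sa}$. If it is a start, let $p_i=\mu$. Thus $p_i(u)$ is the conditional probability that the move begins a new visit to $u$. Under Assumption 1 the posterior is always a product over states, and its factor at $s$ depends only on the observations made at $s$.

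Give each move an independent exponential \emph{mark} $\xi_i$ of mean one. Each state has a clock that starts at zero, and move $i$ advances the clock of $u$ by $\xi_ip_i(u)$. The arrival time of a visit to $u$ is the reading of that clock just after the move. The final readings form the vector
\[
L=\sum_i\xi_ip_i .
\]
Every agent now produces a record at every state. The \emph{local agent} $\sigma$ generates the marks itself, and at $s$ it applies $\sigma_s$ to the record of $s$. Its seeds are independent across states.

\section{A toolkit from probability}\label{sec:tools}

Put $\Kb=K+N$ and $\eps=\delta^{1/6}$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le C(HA\kappa\log(e/\delta))^CY$. An error that is $\lesssim\eps\Kb$ is at most $\Delta$ once the constant in \eqref{eq:Delta} is large enough. Since $\delta\ge1/N$, we have $\sqrt K\le\eps^3\Kb$. Minima and positive parts of vectors are taken entrywise, and we use $\|x\|_1\le\sqrt N\|x\|_2$ freely. Let
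\[
W_s=\sum_aP_{sa},\qquad \Xi=\sum_{s,a}\|P_{sa}\|_2^2,\qquad c=A\kappa/N .
\]
Then $\E W_s(u)\le c$, $\E\|W_s\|_2^2\le A^2\delta$ and $\E\,\Xi\le NA\delta$. A geometric variable $G\ge1$ of mean $H$ satisfies $\E e^{G/(2H)}\le2$.

\subsection{A decoupling inequality}

Fix an agent and a deterministic vector $\lambda\ge0$. After the last episode, \emph{complete} each state with $L(s)<\lambda_s$ by running its bandit up to time $\lambda_s$, with fresh Poisson arrivals and the same $\theta_s$. For a local agent the completion uses $\sigma_s$, and otherwise it uses a fixed arm. Let $\omega_s$ be the resulting record of the visits that arrive in $[0,\lambda_s]$. We include in it the marks of the pulls. Pulls in a completion or an isolated bandit receive independent marks as well, which does not alter $B_s$.

Call a visit \emph{stray} if it belongs to a completion, or if it is a real visit to some $s$ with arrival time after $\lambda_s$. Let $D$ be the number of stray visits.

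The next lemma is a controlled analogue of Finner's inequality \cite{finner}. The square roots appear because each move is read twice: as an observation at the state it leaves, and as arrival information at the others.

\begin{lemma}\label{lem:dec}
The following hold for any prior satisfying Assumption 1.
\begin{enumerate}
\item[(a)] For every agent and all positive measurable functions $f_s$,
\[
\E\prod_s\sqrt{f_s(\omega_s)}\le\prod_s\Big(\sup_{\sigma_s}\E^{\sigma_s}f_s\Big)^{1/2}.
\]
\item[(b)] For a local agent $\sigma$, each $\omega_s$ has the same law as in the isolated bandit. Square integrable functions $g_s$ satisfy $\Var\sum_sg_s(\omega_s)\le2\sum_s\Var\, g_s(\omega_s)$.
\item[(c)] For every agent, $\E D=\E\|L-\lambda\|_1$ and $\E\exp(D-2\|L-\lambda\|_1)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By truncation we may take the $f_s$ bounded. For a partial record at $s$, let $F_s$ be the supremum over rules of the conditional expectation of $f_s$ in the isolated bandit. There are finitely many arms, so these values are measurable and satisfy Bellman's equation.

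For a state $u$ with no visitor present, fix its past visits. Write $F_u(t)$ for its value when the clock has reached $t$ with no further arrival. Write $F_u^+(t)$ for its value when the next visitor has just arrived at time $t$. Both equal $f_u(\omega_u)$ for $t>\lambda_u$. Conditioning on the next arrival gives
\begin{equation}\label{eq:renew}
e^{-t}F_u(t)=\int_t^\infty e^{-x}F_u^+(x)\,dx .
\end{equation}

Consider a step from $s$ in the MDP, and condition on the past and on the action. The step multiplies $F_s$ by a factor $Z_1$, and $\prod_{u\ne s}F_u$ by a factor $Z_2$. Its outcome and mark have the same conditional law as in the isolated bandit, so $\E Z_1\le1$.

To compute $\E Z_2$, let $t_u$ be the current clock readings and $p$ the vector of the move. Put
\[
\phi_0(x)=e^{-(1-\|p\|_1)x},\qquad
\phi_u(x)=e^{-p(u)x}\,\frac{F_u(t_u+p(u)x)}{F_u(t_u)}\quad(u\ne s).
\]
By \eqref{eq:renew}, $-\phi_u'(x)=p(u)e^{-p(u)x}F_u^+(t_u+p(u)x)/F_u(t_u)$ for almost every $x$. The mark has density $e^{-x}$ and is independent of the destination. Sum over the destinations, with the index $0$ standing for no new visit. This gives
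\[
\E Z_2=\int_0^\infty\sum_{u}(-\phi_u')\prod_{v\ne u}\phi_v\,dx=-\int_0^\infty\Big(\prod_u\phi_u\Big)'dx=1 .
\]
Hence $\E\sqrt{Z_1Z_2}\le1$ by Cauchy--Schwarz. A start is treated in the same way, with $Z_1=1$ and all states contributing to $Z_2$. So $\prod_s\sqrt{F_s}$ is a bounded supermartingale. Given the final history the completions are independent. By Jensen's inequality, the conditional mean of $\prod_s\sqrt{f_s}$ is then at most the final value of $\prod_s\sqrt{F_s}$. This proves (a).

(b) For a local agent, run the same argument with $F_s$ equal to the conditional expectation under $\sigma_s$, and average over the independent seeds. We obtain (a) without the suprema. Take $f_s=e^{2\eta g_s}$, with $g_s$ bounded and $\E^{\sigma_s}g_s=0$. Then
\[
\E\exp\Big(\eta\sum_sg_s(\omega_s)\Big)\le1+\eta^2\sum_s\E^{\sigma_s}g_s^2+O(|\eta|^3)
\]
as $\eta\to0$ from either side. The first order terms give $\E\sum_sg_s(\omega_s)=0$, which identifies the marginal laws. The second order terms give the variance bound. It extends to square integrable functions by approximation.

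(c) Let move $i$ last for real time $\xi_i$. Arrivals at $u$ then have stochastic intensity $p_i(u)$, which is the speed of the clock of $u$. So the real stray visits form a counting process whose compensator is continuous and has final value $\|(L-\lambda)_+\|_1$. Given the final history, the number of completion visits is Poisson with mean $\|(\lambda-L)_+\|_1$. This gives $\E D$. For a counting process $Y$ with continuous compensator $\hat Y$, the process $\exp(Y-(e-1)\hat Y)$ is a supermartingale. This gives the second claim.
\end{proof}

\subsection{Sparse approximation by sampling}

Let $m=\lceil\eps^3N\rceil\le2\eps^3N$, and let $\Ic$ be the family of multisets of at most $m$ state-action pairs. We write $s\in I$ if some pair in $I$ has state $s$, and $\theta_I$ for the parameters of those states. We have $\log|\Ic|=\log\binom{NA+m}{m}\lesssim\eps^3N$. The following is Maurey's sampling argument \cite{pisier}.

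\begin{lemma}\label{lem:maurey}
Let $\|z_{sa}\|_2\le\|P_{sa}\|_2$, and let the weights $x_{sa}\in[0,b]$ have sum at most $w$. Then some $I\in\Ic$ satisfies
\[
\Big\|\sum_{s,a}x_{sa}z_{sa}-\frac wm\sum_{(s,a)\in I}z_{sa}\Big\|_1\le\gamma(w,b):=\sqrt{Nwb\,\Xi/m}.
\]
For deterministic $w$ and $b$ we have $\E\gamma(w,b)\le\sqrt{ANwb}\;\eps^{3/2}$.
\end{lemma}

\begin{proof}
Make $m$ independent draws, each giving $(s,a)$ with probability $x_{sa}/w$ and otherwise nothing. The resulting estimate is unbiased, and its mean squared $\ell^2$ error is at most $wb\,\Xi/m$.
\end{proof}

We also use the maximal inequality that follows from Jensen's inequality. For a finite family of variables and $\eta>0$,
\begin{equation}\label{eq:max}
\E e^{\eta Z_j}\le e^{b}\ \text{ for }j=1,\dots,k\quad\Longrightarrow\quad\E\max_jZ_j\le(\log k+b)/\eta .
\end{equation}

\section{Mean field theory for Bayes-optimal learning}\label{sec:theory}

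\begin{theorem}\label{thm:main}
Under Assumptions 1--3, for every $N$ and $K$,
\[
|\OPT_K-\Phi_K|\le\Delta ,
\]
with $\Phi_K$ and $\Delta$ given by \eqref{eq:Phi} and \eqref{eq:Delta}. Moreover $\Phi_K=\sup_\sigma J(\sigma)$, and every local agent satisfies $|\Val(\sigma)-J(\sigma)|\le\Delta$.
\end{theorem}

Lemmas \ref{lem:dual} and \ref{lem:lower} prove the last two claims, and hence the lower bound on $\OPT_K$. The remaining three subsections prove the upper bound. Minima over $h$ are always over $[0,H]^\Sc$.

\subsection{Prices and the traffic equation}

Define
\[
\Gamma_\sigma(\lambda,h)=\sum_sR_s(\lambda_s,\sigma_s)+\Big\langle h,\;K\mu+\sum_sy_s(\lambda_s,\sigma_s)-\lambda\Big\rangle ,
\]
so that $\Gamma=\sup_\sigma\Gamma_\sigma$.

\begin{lemma}\label{lem:dual}
For all $\sigma$ and $\lambda\ge0$ we have $J(\sigma)\ge\min_h\Gamma_\sigma(\lambda,h)$, with equality at $\lambda=\lambda(\sigma)$. Consequently $\Phi_K=\sup_\sigma J(\sigma)$.
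\end{lemma}

\begin{proof}
The minimum equals $\sum_sR_s(\lambda_s,\sigma_s)-Hz$, where $z=\|(\lambda-K\mu-\sum_sy_s(\lambda_s,\sigma_s))_+\|_1$. This gives the case of equality. Let $\lambda'=\lambda(\sigma)$, and take increments from $\lambda_s\wedge\lambda_s'$ to $\lambda_s$. Subtracting \eqref{eq:traffic} gives $\|(\lambda-\lambda')_+\|_1\le z+\sum_s\|dy_s\|_1$. By \eqref{eq:incr},
\[
\sum_sR_s(\lambda_s,\sigma_s)-J(\sigma)\le\sum_sdR_s\le H\Big(\|(\lambda-\lambda')_+\|_1-\sum_s\|dy_s\|_1\Big)\le Hz .
\]
For fixed $\lambda$, the achievable pairs $(\sum_sR_s,\sum_sy_s)$ form a bounded convex set, because rules can be mixed through their seeds. The minimax theorem gives $\min_h\Gamma=\sup_\sigma\min_h\Gamma_\sigma$. Now take the supremum over $\lambda$.
\end{proof}

\subsection{Local agents earn their predicted reward}

We never track the order in which states are visited. As in abelian networks \cite{bondlevine}, only the totals matter.

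\begin{lemma}\label{lem:lower}
Every local agent satisfies $|\Val(\sigma)-J(\sigma)|\lesssim\sqrt\delta\,\Kb$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:dec} with $\lambda=\lambda(\sigma)$. Given $\theta_s$, the isolated bandit makes at most $H\lambda_s$ pulls on average. Each leads to $u$ with probability at most $W_s(u)$. So \eqref{eq:traffic} gives $\lambda_u\le K\kappa/N+Hc\|\lambda\|_1\lesssim K/N$, and therefore $N\sum_s(\lambda_s+\lambda_s^2)\lesssim\Kb^2$.

Let $Y_s$ be the sum of $\xi_ip_i$ over the pulls in $\omega_s$. By Lemma \ref{lem:dec}(b) we may compute its moments in the isolated bandit. Its mean is $y_s(\lambda_s,\sigma_s)$. For its second moment, condition on the arrival times. Given $\theta_s$, a visit has a $k$-th pull with probability at most $\beta^{k-1}$. Also $\|p_i\|_2^2$ is at most the posterior mean of $\sum_a\|P_{sa}\|_2^2$. So the $k$-th pull of a visit contributes a vector of mean square at most $2\beta^{k-1}A\delta$. Minkowski's inequality and $\sum_{k\ge1}\beta^{(k-1)/2}\le2H$ give
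\[
\E\|Y_s\|_2^2\le8H^2A\delta\,(\lambda_s+\lambda_s^2).
\]
Applying Lemma \ref{lem:dec}(b) to each coordinate, we get $\E\|\sum_s(Y_s-\E Y_s)\|_1\lesssim\sqrt\delta\,\Kb$.

The starts contribute to $L$ a vector whose mean $\ell^1$ distance from $K\mu$ is at most $\sqrt K$. The steps contribute $\sum_sY_s$, plus the terms $\xi_ip_i$ of the real stray visits, minus those of the completion visits. Whether a visit is stray is known when it begins. Its terms have conditional mean mass equal to its probability of leaving for another state, which is at most $\beta$. By \eqref{eq:traffic} and Lemma \ref{lem:dec}(c),
\[
\E D=\E\|L-\lambda\|_1\le\sqrt K+\E\Big\|\sum_s(Y_s-\E Y_s)\Big\|_1+\beta\,\E D .
\]
Since $\E D$ is finite, $\E D\lesssim\sqrt\delta\,\Kb$. The records $\omega_s$ contain expected total reward $J(\sigma)$. Each stray visit has conditional mean reward at most $H$, so $|\Val(\sigma)-J(\sigma)|\le H\,\E D$.
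\end{proof}

\subsection{No agent can stay in a small set}

Assumption 2 bounds the transitions only on average. We first show that even an agent who knows $\theta$ cannot use their fluctuations to concentrate its visits. For a stationary deterministic policy $\pi$ with transition matrix $P^\pi$, let $\nu^\pi$ solve $\nu=(1-\beta)\mu+\beta\nu P^\pi$. Put
\[
\chi(\theta)=\max_\pi\|(\nu^\pi-c)_+\|_1 .
\]

\begin{lemma}\label{lem:spread}
$\E\chi\lesssim\eps^{3/2}$.
\end{lemma}

\begin{proof}
For $I\in\Ic$ define
\[
\nu^I=c\wedge\Big((1-\beta)\mu+\frac\beta m\sum_{(s,a)\in I}P_{sa}\Big),\qquad
Z_I=\Big\|\sum_{s\notin I}\nu^I_s(W_s-\E W_s)\Big\|_1 .
\]
Then $\|\nu^I\|_1\le1$ and $\|\nu^I\|_2^2\le c$. Given $\theta_I$, the terms in $Z_I$ are independent and centred, so $Z_I$ has conditional mean at most $A\sqrt{Nc\delta}$. Changing one $\theta_s$ with $s\notin I$ changes $Z_I$ by at most $2A\nu_s^I$. The bounded differences inequality gives $\E e^{\eta Z_I}\le\exp(\eta A\sqrt{Nc\delta}+\eta^2A^2c/2)$. By \eqref{eq:max}, $\E\max_IZ_I\lesssim\eps^{3/2}$. Since $\E W_s\le c$, we also have
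\begin{equation}\label{eq:push}
\Big\|\Big(\sum_s\nu_s^IW_s-c\Big)_+\Big\|_1\le mcA+Z_I .
\end{equation}

Fix $\theta$ and $\pi$. Let $\nu'$ be the fixed point of the monotone contraction $\nu\mapsto c\wedge((1-\beta)\mu+\beta\nu P^\pi)$. Iterating from zero shows that $0\le\nu'\le\nu^\pi$. Let $z$ be the mass removed by the minimum at the fixed point. Comparing total masses gives $\|\nu^\pi-\nu'\|_1=Hz$. Since $\mu\le c$, we have $z\le\|(\nu'P^\pi-c)_+\|_1$.

Apply Lemma \ref{lem:maurey} to the vectors $\beta P_{sa}$, with weight $\nu'_s$ on $(s,\pi(s))$. It gives $I$ with $\|\nu'-\nu^I\|_1\le\gamma(1,c)$. As $\nu^IP^\pi\le\sum_s\nu_s^IW_s$, inequality \eqref{eq:push} yields $z\le\gamma(1,c)+mcA+Z_I$. Hence $\chi\le H(\gamma(1,c)+mcA+\max_IZ_I)$, and we take expectations.
\end{proof}

For the rest of this section fix an arbitrary agent. Its marks are drawn independently of $\theta$ and of its trajectory. Put
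\[
w=2H\Kb,\qquad n=\lceil w/(\eps N)\rceil,\qquad M=\kappa K/N+nA\kappa ,
\]
so that $1\le n\le M\lesssim\Kb/(\eps N)$. Call a step \emph{early} if it is among the first $w$ steps overall and among the first $n$ steps at its state. Otherwise call it \emph{late}.

\begin{lemma}\label{lem:late}
The expected numbers of late steps and of self-transitions are both $\lesssim\eps\Kb$.
\end{lemma}

\begin{proof}
Let $T(U)$ count the steps taken from a set $U$. In a known discounted MDP, the expected time spent in $U$ is maximised by a stationary deterministic policy. So, given $\theta$ and the past, an episode hits $U$ with probability at most $H(c|U|+\chi)$. Its remaining length is then geometric with mean $H$. Therefore
\[
\E\big[e^{T(U)/(2H)}\mid\theta\big]\le\exp\big(KH(c|U|+\chi)\big).
\]
There are at most $(e/\eps)^{\eps N}$ sets with $|U|\le\eps N$. Applying \eqref{eq:max} given $\theta$, and then Lemma \ref{lem:spread}, we obtain $\E\max_{|U|\le\eps N}T(U)\lesssim\eps\Kb$.

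The late steps among the first $w$ steps occur in a set of at most $w/n\le\eps N$ states. The total number of steps has mean $HK$ and variance at most $H^2K$, so its expected excess over $w$ is at most $H\sqrt K$. This bounds the late steps. The expected number of early self-transitions is at most $n\sum_s\E W_s(s)\le nA\kappa\lesssim\eps^5\Kb$.
\end{proof}

\subsection{The clocks are determined by few states}

For $I\in\Ic$ put
\[
\lambda^I=M\wedge\Big(K\mu+\frac wm\sum_{(s,a)\in I}q_{sa}\Big).
\]
This vector depends only on $\theta_I$, and $\|\lambda^I\|_1\le K+w$. Conditioning on $\theta_I$ gives another prior satisfying Assumption 1. Let $L^I$ be the final clock vector for that prior, computed from the same trajectory and the same marks.

\begin{lemma}\label{lem:compress}
$\E\min_{I\in\Ic}\|L^I-\lambda^I\|_1\lesssim\eps\Kb$.
\end{lemma}

\begin{proof}
Let $x_{sa}$ count the early steps at $(s,a)$, and put $\Lambda=K\mu+\sum x_{sa}q_{sa}$. We first compare $L$ with $\Lambda$. The starts and the late steps contribute $\lesssim\eps\Kb$ to $\E\|L-\Lambda\|_1$. What remains is the sum over early steps of $d_i=\xi_ip_i-q_{s_ia_i}$.

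Let $i<j$ be early steps at different states. Condition on the history up to the action of step $j$, and on $\theta_{s_i}$. Then $d_i$ is known. Since the posterior is a product, $d_j$ has conditional mean zero. So the sums belonging to different states are orthogonal in $L^2$. Also, $\E\xi_i^2=2$ implies that $\|d_i\|_2^2$ and $\|q_{s_ia_i}\|_2^2$ have the same mean given the past and the action. Each state has at most $n$ early steps, so
\[
\E\Big\|\sum_{i\text{ early}}d_i\Big\|_2^2\le n\,\E\sum_{i\text{ early}}\|d_i\|_2^2\le n^2\,\E\,\Xi .
\]
The mean $\ell^1$ norm of this sum is thus at most $nN\sqrt{A\delta}\lesssim\eps^2\Kb$. Hence $\E\|L-\Lambda\|_1\lesssim\eps\Kb$.

Next, $\Lambda\le K\mu+n\sum_sW_s$, and every entry of the right side has mean at most $M$. By independence of the $W_s$,
\[
\E\|(\Lambda-M)_+\|_1\le n\,\E\Big\|\sum_s(W_s-\E W_s)\Big\|_1\le nNA\sqrt\delta\lesssim\eps^2\Kb .
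\]
Lemma \ref{lem:maurey} provides a random $\hat I$, a function of $\theta$ and the trajectory, such that $\|M\wedge\Lambda-\lambda^{\hat I}\|_1\le\gamma(w,n)$. Here $\E\gamma(w,n)\lesssim\eps\Kb$.

Finally, $L^{\hat I}$ and $L$ differ only through the steps taken from states of $\hat I$. Each such step contributes at most $2\xi_i$ in norm, and at most $mn\lesssim\eps^2\Kb$ of them are early. The marks are independent of $\hat I$ and the trajectory. So Lemma \ref{lem:late} gives $\E\|L^{\hat I}-L\|_1\lesssim\eps\Kb$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{The upper bound}

For each $I$, let $h^I$ be the minimiser of least Euclidean norm of the convex function $\Gamma(\lambda^I,\cdot)$. Here $\Gamma$ is defined by the original prior. Then $h^I$ depends only on $\theta_I$, and $\Gamma(\lambda^I,h^I)\le\Phi_K$. Put $h^I_\dagger=0$. We apply Lemma \ref{lem:dec} given $\theta_I$, with the clocks $L^I$ and the vector $\lambda^I$. Let $D^I$ be the number of stray visits.

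As in potential-based shaping \cite{ng}, define the \emph{gain} of a visit to $s$ that leaves for $s'$ as its total reward plus $h^I_{s'}-h^I_s$. A gain is at least $-H$, and at most $H$ plus the number of pulls. Let $X_s^I$ be the total gain in the completed record at $s$. Let $S^I$ be the sum of $h^I$ over the $K$ initial states. The prices telescope along each episode, so for every $I$,
\begin{equation}\label{eq:tele}
\text{total reward}\le S^I+\sum_sX_s^I+(H+1)D^I+\#\{\text{self-transitions}\}.
\end{equation}

Let $b^I_s$ be the supremum over rules of the mean of $X_s^I$ in the isolated bandit, given $\theta_I$. For $s\notin I$ it equals $B_s(\lambda_s^I;h^I)-\lambda_s^Ih_s^I$. For $s\in I$ it exceeds that number by at most $HM$. Therefore
\begin{equation}\label{eq:means}
K\ip{\mu}{h^I}+\sum_sb_s^I\le\Phi_K+mHM,\qquad\text{where } mHM\lesssim\eps^2\Kb .
\end{equation}

We now bound three deviations uniformly in $I$. The initial states are independent of one another and of $\theta$. Hoeffding's lemma and \eqref{eq:max} give
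\begin{equation}\label{eq:dev1}
\E\max_I\big(S^I-K\ip{\mu}{h^I}\big)\le H\sqrt{K\log|\Ic|}\lesssim\eps\Kb .
\end{equation}
Lemma \ref{lem:dec}(c) and \eqref{eq:max} give
\begin{equation}\label{eq:dev2}
\E\max_I\big(D^I-2\|L^I-\lambda^I\|_1\big)\le\log|\Ic|\lesssim\eps\Kb .
\end{equation}

For the gains, put $\eta=\eps/(4HM)$ and $t=\lambda_s^I\le M$. In the isolated bandit under any rule, $|X_s^I|$ is dominated by a sum $Y$ of a Poisson$(t)$ number of independent copies of $H+G$. Let $\varphi$ be the moment generating function of $H+G$. Since $\varphi(1/(2H))\le4$, we have $\varphi(\eta)-1\le6H\eta$, $\varphi'(\eta)\le CH$ and $\varphi''(\eta)\le CH^2$. Hence
\[
\E Y^2e^{\eta Y}=\big(t\varphi''(\eta)+t^2\varphi'(\eta)^2\big)e^{t(\varphi(\eta)-1)}\le CH^2Mt .
\]
Taylor's formula now gives $\E^{\sigma_s}e^{\eta X_s^I}\le\exp(\eta b_s^I+C\eta^2H^2M\lambda_s^I)$ for every rule. By Lemma \ref{lem:dec}(a),
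\[
\E\exp\Big(\frac\eta2\sum_s(X_s^I-b_s^I)\Big)\le\exp\big(C\eta^2H^2M(K+w)\big).
\]
So by \eqref{eq:max},
\begin{equation}\label{eq:dev3}
\E\max_I\sum_s(X_s^I-b_s^I)\le\frac{2\log|\Ic|}\eta+C\eta H^2M(K+w)\lesssim\eps^2NM+\eps\Kb\lesssim\eps\Kb .
\end{equation}

Use \eqref{eq:tele} at the random $I$ that attains the minimum in Lemma \ref{lem:compress}. That lemma, Lemma \ref{lem:late} and \eqref{eq:means}--\eqref{eq:dev3} show that $\Val-\Phi_K\lesssim\eps\Kb$. The agent was arbitrary, so Theorem \ref{thm:main} is proved. \qed

\section{Mean field programming for a learning agent}\label{sec:dmfp}

\subsection{The mean field equations}

The stationarity conditions of \eqref{eq:Phi} are a forward equation for the visits and a backward equation for the prices. The function $B_s(t;h)$ is convex in $h$, and we write $\partial_hB_s$ for its subdifferential.

\begin{theorem}\label{thm:eq}
For $h\in[0,H]^\Sc$, the function $B_s(\cdot\,;h)$ is continuously differentiable. The max--min \eqref{eq:Phi} is attained at a pair $(\lambda,h)$ with $\|\lambda\|_1\le HK$ and
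\begin{equation}\label{eq:mfe}
\lambda\in K\mu+\sum_s\partial_hB_s(\lambda_s;h),\qquad
h_s=\partial_\lambda B_s(\lambda_s;h)\quad\text{whenever }\lambda_s>0 .
\end{equation}
There are local agents $\sigma^k$ with $J(\sigma^k)\to\Phi_K$ whose rules approach the optimal values $B_s(\lambda_s;h)$ in all the bandits.
\end{theorem}

\begin{proof}
Choose $\sigma^k$ with $J(\sigma^k)\to\Phi_K$. Pass to a subsequence along which $\lambda(\sigma^k)\to\lambda$ and $(R_s,y_s)(\lambda_s,\sigma_s^k)\to(R_s^*,y_s^*)$ for every $s$. By \eqref{eq:incr}, we have $\lambda=K\mu+\sum_sy_s^*$, and $\Gamma_{\sigma^k}(\lambda,h)\to\Phi_K$ for every $h$. So $\lambda$ attains the supremum in \eqref{eq:Phi}. Let $\mathcal H$ be the compact convex set of minimisers of $\Gamma(\lambda,\cdot)$. The inequalities $R_s^*+\ip{y_s^*}{h}\le B_s(\lambda_s;h)$ hold for all $h$. For $h\in\mathcal H$ their sum is an equality, so each of them is. This proves the claim about the rules, and shows that $y_s^*\in\partial_hB_s(\lambda_s;h)$.

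Let $B_s^+(t;h)$ be the optimal value when an extra visitor is present at time zero. It is jointly continuous, being $H$-Lipschitz in $t$ and locally Lipschitz in $h$. Conditioning on the first arrival gives $B_s(t;h)=\int_0^te^{-x}B_s^+(t-x;h)\,dx$. Thus $\partial_\lambda B_s=B_s^+-B_s$ is jointly continuous.

Let $g(h)$ be the vector with entries $\partial_\lambda B_s(\lambda_s;h)-h_s$, for the states with $\lambda_s>0$. We claim that $g$ is affine on $\mathcal H$. Let $h=xh'+(1-x)h''$ with $h',h''\in\mathcal H$ and $x\in[0,1]$. The function
\[
t\mapsto xB_s(t;h')+(1-x)B_s(t;h'')-B_s(t;h)
\]
is nonnegative by convexity. It vanishes at $t=\lambda_s$, because $\Gamma(\lambda,\cdot)$ is constant on $\mathcal H$. So its derivative vanishes there if $\lambda_s>0$, which proves the claim.

Thus $g(\mathcal H)$ is compact and convex. If it missed the origin, some direction $d$ supported on $\{s:\lambda_s>0\}$ would satisfy $\min_{h\in\mathcal H}\ip{g(h)}{d}>0$. By Danskin's theorem this minimum is the derivative of $\min_h\Gamma(\cdot,h)$ at $\lambda$ in the direction $d$. That contradicts the maximality of $\lambda$.
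\end{proof}

\subsection{The minimal Bayesian regret}

Let $V^*$ be the optimal value function of the true MDP. The DMFP equation of \cite{dmfp}, written for our priors, is
\begin{equation}\label{eq:dmfp}
v_s=\E\max_a\big(\rho_{sa}+\beta\ip{P_{sa}}{v}\big).
\end{equation}
By contraction it has a unique solution $v\in[0,H]^\Sc$. The variables $\hat V_s=\max_a(\rho_{sa}+\beta\ip{P_{sa}}{v})$ are independent, with means $v_s$.

\begin{corollary}\label{cor:regret}
Under Assumptions 1--3, $\E\ip{\mu}{|V^*-\hat V|}\lesssim\delta^{1/4}$. The minimal Bayesian regret $K\,\E\ip{\mu}{V^*}-\OPT_K$ is within $2\Delta$ of $K\ip{\mu}{v}-\Phi_K$.
\end{corollary}

\begin{proof}
Put $g_s=\max_a|\ip{P_{sa}}{\hat V-v}|\le H$. Conditioning on $\theta_s$ and separating the $s$-th term gives $\E g_s\le H\sqrt{A\delta}+Hc$. For any stationary deterministic policy,
\[
V^\pi-\hat V=\sum_{k\ge0}(\beta P^\pi)^k\big(\rho^\pi+\beta P^\pi\hat V-\hat V\big).
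\]
The last bracket is at most $g$ for every $\pi$. It is at least $-g$ for the policy that attains the maxima defining $\hat V$. Therefore
\[
\ip{\mu}{|V^*-\hat V|}\le2H\max_\pi\ip{\nu^\pi}{g}\le2H\big(c\|g\|_1+H\chi\big).
\]
Now apply Lemma \ref{lem:spread} and Theorem \ref{thm:main}.
\end{proof}

\subsection{Dirichlet priors and computation}

Suppose that each row $P_{sa}$ is Dirichlet or known, with mean $\bar P_{sa}$. Suppose also that the rows are independent of the reward parameters, and that $r$ and $s'$ are drawn independently given $\theta$. We call this the \emph{Dirichlet model}.

The \emph{plain bandit} at $s$ makes exactly one pull per Poisson arrival, and observes only rewards. Arm $a$ pays its reward plus the known offset $\beta\ip{\bar P_{sa}}{h}$. Its outflow is $\tilde y_s=\beta\sum_ax_{sa}\bar P_{sa}$, where $x_{sa}$ is the expected number of pulls of arm $a$. We mark with a tilde every quantity built from plain bandits. They satisfy \eqref{eq:incr}, so Lemma \ref{lem:dual} applies to them. A plain rule is run in the MDP by applying it to the first pull of each visit and ignoring all other data. Repeated pulls use a fixed arm.

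A \emph{bandit solver} of accuracy $\zeta$ takes a state, a time $t$ and the offsets. It returns a plain rule within $\zeta t/H$ of optimal on $[0,t]$, together with the rule's expected reward and expected pull counts. After time $t$ the rule may act arbitrarily.

\begin{theorem}\label{thm:alg}
In the Dirichlet model, under Assumptions 1--3, the following hold.
\begin{enumerate}
\item[(a)] $|\OPT_K-\tilde\Phi_K|\le\Delta$, and every family $\sigma$ of plain rules has $\Val(\sigma)\ge\tilde J(\sigma)-\Delta$.
\item[(b)] Let $\zeta>0$ and $j=\lceil\kappa^2H^4/\zeta^2\rceil$. A local agent with $\Val\ge\OPT_K-3\zeta K-\Delta$ can be found with at most $jN(NA)^j$ calls to a bandit solver of accuracy $\zeta$, and $O(NA)$ further arithmetic operations per call.
\end{enumerate}
\end{theorem}

The number of calls does not depend on $K$. The proof is in Appendix \ref{app:alg}.

\subsection{Examples}

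\paragraph{Uniform mean transitions.}
In the Dirichlet model, let $\mu$ and all the $\bar P_{sa}$ be uniform. Then $\tilde\lambda_s(\sigma)=HK/N$ for every $\sigma$. So $\tilde\Phi_K=\sum_sb_s(HK/N)$, where $b_s$ is the Bayes value of the plain bandit with no offsets. Thus the suggestion in \cite{dmfp}, to run a separate bandit at each state without planning, loses only $O(\Delta)$. This holds for every $K$.

\paragraph{Symmetry breaking.}
Split the states into two equal rooms, and let $\mu$ be uniform. Each state has two arms, whose rewards are fixed, unknown, independent fair bits. An action names an arm and a room, and the next state is uniform in that room. Here $\kappa=2$ and $\delta=2/N$.

At each state the first pull earns $1/2$ on average. Later pulls can earn $3/4$, which is the full information value. So the plain bandit has value $b(t)=\frac34t-\frac14(1-e^{-t})$. Put $\tau=K/N$. The possible solutions of the traffic equation take the values $H\tau(1\pm x)$ on the two rooms, with $|x|\le\beta$. Since $b$ is strictly convex, the maximum is at $|x|=\beta$. The optimal mean field solution therefore commits to one room, although the rooms have identical priors. For fixed $\beta$ and $\tau$, Corollary \ref{cor:regret} and Theorem \ref{thm:alg} give
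\[
\frac{\text{minimal Bayesian regret}}{N}\longrightarrow\frac14\Big(1-e^{-H\tau}\cosh(\beta H\tau)\Big).
\]

\section{Discussion}\label{sec:discussion}

\subsection{Interpretation of the equations}

Suppose for simplicity that there are no self-transitions. Then
\[
\partial_\lambda B_s(0;h)=\max_a\E\big(\rho_{sa}+\beta\ip{P_{sa}}{h}\big),
\]
which is the Bellman operator of the prior mean MDP. As $t\to\infty$, exploring each arm and then committing shows that the average of $\partial_\lambda B_s$ over $[0,t]$ tends to $\E\max_a(\rho_{sa}+\beta\ip{P_{sa}}{h})$. This is the DMFP operator \eqref{eq:dmfp}. So the equations \eqref{eq:mfe} connect planning without learning to planning with full knowledge, and each state lies between them according to how often it will be visited.

The price of a state is the marginal value of a visit, which includes its benefit to later visitors. In this way the value of information at one state reaches the states that lead to it.

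\subsection{Breakdown of the theory}

When a row has a bounded effective number of successors, the agent can aim at individual states that it knows to be good. The formula then fails.

\begin{proposition}\label{prop:sharp}
Let $A=2$ and $K=2N$, and let $\mu$ be uniform. Let the rows be independent Dirichlet$(\alpha/N,\dots,\alpha/N)$ vectors. Let the reward at $s$, for both actions, be a fixed unknown fair bit $\rho_s$, independent of everything else. Then
\[
\frac{\OPT_K-\Phi_K}{K}\ge\frac{\beta(1-e^{-\beta})}{8}\,\delta-\frac{CH^2}{\sqrt N}.
\]
\end{proposition}

The proof is in Appendix \ref{app:sharp}. Fix $\beta\in(0,1)$ and let $\alpha$ depend on $N$. By \eqref{eq:dir} and Theorem \ref{thm:main}, this family satisfies $\OPT_K-\Phi_K=o(K)$ if and only if $\alpha\to\infty$. The case $\alpha=1$ is the scaling for which \cite{dmfp} reported a breakdown of DMFP.

\subsection{Further technical challenges}

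The best exponent of $\delta$ in Theorem \ref{thm:main} lies between $1/7$ and $1$, and we have not determined it. The error is additive. When $K/N$ is very large the regret can be smaller than $\Delta$, and we then obtain the leading order of the reward but not of the regret. We have also assumed bounded rewards and a known number of episodes. Finally, the optimal reward for bounded $\alpha$ remains to be found.

\appendix

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

(a) Fix $h\in[0,H]^\Sc$ and a time $t$. Run a plain rule in the isolated bandit. Its arms are independent of the rows, and repeated pulls only add to the payoff. So it earns at least its plain payoff less $Ht\kappa/N$, which accounts for the price of self-transitions. For $\|\lambda\|_1\le HK$ this gives
\begin{equation}\label{eq:plain1}
\Gamma_\sigma(\lambda,h)\ge\tilde\Gamma_\sigma(\lambda,h)-H^2\kappa\delta K .
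\end{equation}

Conversely, take any rule for the isolated bandit. Its payoff is the expected sum of $\rho_{sa}+\ip{q_{sa}}{h}$ over its pulls. A Dirichlet row has $\Var\ip{P_{sa}}{h}\le H^2/(1+\alpha)\le H^2\delta$, and a known row has variance zero. Given $\theta_s$ there are at most $Ht$ pulls on average. So replacing $\ip{q_{sa}}{h}$ by $\beta\ip{\bar P_{sa}}{h}$ lowers the payoff by at most $H^2t\sqrt{A\delta}$.

A plain player can simulate the rows and the transitions from its seed. At the $i$-th arrival it makes the $i$-th pull of the given rule, which belongs to a visit that has already arrived. By time $t$ it has missed as many pulls as there are self-transitions. Their expected number is at most $Htc$, and each missed pull is worth at most $H$. Hence, for $\|\lambda\|_1\le HK$,
\begin{equation}\label{eq:plain2}
\Gamma(\lambda,h)-\tilde\Gamma(\lambda,h)\lesssim\sqrt\delta\,K .
\end{equation}

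By Theorem \ref{thm:eq} and \eqref{eq:plain2}, $\Phi_K-\tilde\Phi_K\lesssim\sqrt\delta K$. By Lemma \ref{lem:dual} and \eqref{eq:plain1} at $\lambda=\tilde\lambda(\sigma)$, plain rules satisfy $J(\sigma)\ge\tilde J(\sigma)-H^2\kappa\delta K$. Both claims now follow from the estimates of Section \ref{sec:theory}.

(b) Let $\psi(\lambda)=\min_h\tilde\Gamma(\lambda,h)$. By \eqref{eq:incr} it is $H$-Lipschitz in $\ell^1$. By Lemma \ref{lem:dual}, its supremum $\tilde\Phi_K$ is approached at vectors $\tilde\lambda(\sigma)$. These have the form $K\mu+\beta HKz$, where $z$ is a convex combination of the rows $\bar P_{sa}$. Since $\|\bar P_{sa}\|_2^2\le\kappa/N$, sampling as in Lemma \ref{lem:maurey} shows that $z$ is within $\sqrt{\kappa/j}$ in $\ell^1$ of an average of $j$ rows. Following the enumeration idea of \cite{lmm}, we try all of the at most $(NA)^j$ vectors $\lambda$ obtained from such averages. One of them has $\psi(\lambda)\ge\tilde\Phi_K-\zeta K$.

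For each candidate $\lambda$, run $j$ rounds of online projected gradient descent on $h$. In round $k$, call the solver once per state at the current prices $h^k$. This gives $\sigma^k$ with $\tilde\Gamma_{\sigma^k}(\lambda,h^k)\ge\psi(\lambda)-\zeta K$. Take the affine function $\tilde\Gamma_{\sigma^k}(\lambda,\cdot)$ as the loss of that round. Its gradient is a difference of two vectors with entries in $[0,HK\kappa/N]$, so its Euclidean norm is at most $HK\kappa/\sqrt N$.

With a suitable constant step size, the regret of online gradient descent is at most the diameter of the domain, times the gradient bound, times $\sqrt j$ \cite{zinkevich}. The cube has diameter $H\sqrt N$, so the regret per round is at most $H^2K\kappa/\sqrt j\le\zeta K$. Let each state choose one of its $j$ rules uniformly by its seed. The resulting family $\bar\sigma$ satisfies
\[
\min_h\tilde\Gamma_{\bar\sigma}(\lambda,h)=\min_h\frac1j\sum_{k=1}^j\tilde\Gamma_{\sigma^k}(\lambda,h)\ge\psi(\lambda)-2\zeta K .
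\]
The left side is the minimum of a known affine function over a cube. Output the family for which it is largest, so that it is at least $\tilde\Phi_K-3\zeta K$. Inequality \eqref{eq:plain1} and Lemmas \ref{lem:dual} and \ref{lem:lower} turn this into a lower bound on $\Val(\bar\sigma)$. The upper bound of Section \ref{sec:theory} and \eqref{eq:plain2} compare $\tilde\Phi_K$ with $\OPT_K$. The total error in these steps is $\lesssim\eps\Kb$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Take $h\equiv H/2$. Then $B_s(t;h)-th_s$ is the largest expected sum of $\rho_s-\frac12$ over the pulls. The first pulls of the visits contribute zero, because arrivals are independent of $\rho_s$. The expected number of other pulls is at most $2Ht/N$. Theorem \ref{thm:eq} allows us to take $\|\lambda\|_1\le HK$, so $\Phi_K\le HK/2+2H^2$.

Now consider the following agent. It uses only action $1$ in the first $N$ episodes. Call $s$ \emph{probed} if one of these episodes starts at $s$ and survives its first step. Let $u(s)$ be the second state of the first such episode. The agent has seen $\rho_{u(s)}$. In the last $N$ episodes it again uses action $1$, with one exception: if an episode starts at a probed state $s$ with $\rho_{u(s)}=0$, its first action is $2$.

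The trajectory of the first phase is independent of $\rho$. Given the rows, $s$ is probed with probability $p=1-(1-\beta/N)^N\ge1-e^{-\beta}$, and $u(s)$ then has law $P_{s1}$. Let $P_1$ be the transition matrix of action $1$, and put $U=\sum_{k\ge0}(\beta P_1)^k$. An episode from $s$ with first action $a$ visits $u$ an expected $\mathbf 1\{u=s\}+\beta(P_{sa}U)(u)$ times, and these numbers sum to $H$.

Average over $\rho$. All bits other than $\rho_{u(s)}$ are independent of the chosen action. So a second phase episode from a probed state $s$ earns on average
\[
\frac H2+\frac\beta4\big(P_{s1}U-P_{s2}U\big)(u(s))\ \ge\ \frac H2+\frac\beta4\big(P_{s1}-P_{s2}U\big)(u(s)).
\]
Every other episode earns $H/2$ on average. The row $P_{s2}$ has mean $\mu$, and it is independent of $P_1$ and of the first phase. Averaging over $s$, the mean excess over $H/2$ per second phase episode is at least
\[
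\frac{\beta p}{4}\big(\delta-\E\ip{\mu P_1}{\mu U}\big).
\]
Finally, $\|\mu U\|_1=H$, and independence of the rows gives $\E\|\mu P_1\|_2^2\le2/N$. So $\E\ip{\mu P_1}{\mu U}\le H\sqrt{2/N}$. Summing over the $K/2$ episodes of the second phase proves the claim. \qed

\end{document}
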